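# Sharing One Dataset among Many Groups: Sample–Communication Tradeoffs in Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much data is needed when several research groups reuse one dataset and each runs its own mechanism against overfitting. In our model, $G$ groups work one after another. Each answers $k/G$ adaptively chosen linear queries over an unrestricted domain, to within $\tau$ of their population values. Their mechanisms exchange $W$ bits in total. Up to polylogarithmic factors, a single curator is known to need $n_{\rm cur}=1/\tau^2+\sqrt k/\tau$ samples. We show that, up to such factors, the sample complexity for the groups is $n_{\rm cur}+(kG/W)^{1/3}/\tau^2$ when $W\ge k$, and $n_{\rm cur}+\sqrt G/\tau^2$ when $W\le k/\sqrt G$. Between these ranges our bounds differ by a factor of at most $\tilde O(G^{1/9})$. The upper bounds come from one efficient protocol. The lower bounds come from two explicit analyst strategies, and hold for interactive protocols with unlimited computation and local memory.

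## 1 Introduction

A dataset that was expensive to collect is rarely analyzed only once. One group publishes its findings, and the next group reads them before deciding what to test. The later questions then depend on the data, even if the people asking them have never looked at it, and ordinary confidence intervals lose their validity.

The theory of adaptive data analysis studies this effect for linear queries. An analyst asks for the population means of $k$ functions $\phi:\mathcal X\to[0,1]$, choosing each after seeing the earlier answers. A mechanism holding $n$ samples must answer all of them to within $\tau$. Adding independent noise to empirical means succeeds with $n=\tilde O(\sqrt k/\tau^2)$ [Dwork et al., 2015b, Bassily et al., 2016]. Fingerprinting attacks show that $\tilde\Omega(\sqrt k/\tau)$ samples are necessary [Hardt and Ullman, 2014, Steinke and Ullman, 2015]. Gribelyuk et al. [2026] recently closed this gap: up to polylogarithmic factors, the sample complexity is
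$$n_{\rm cur}=\frac1{\tau^2}+\frac{\sqrt k}{\tau}.$$

Our starting point is the work of Anonymous [2018] (see also Rogers et al. [2020]). It derives explicit confidence intervals and tests mechanisms against a two-round strategy and a tracing strategy. It names reuse by several research groups as an especially severe form of adaptivity. It also suggests that its two strategies could be merged into a stronger one. We pursue both points.

The results above are stated for one curator who sees every query, as is work on databases with many users [Woodworth et al., 2018]. For noise addition this assumption is harmless, since every group can add its own noise. The optimal mechanism is different. It keeps weights on the data points and adjusts them in response to past queries, so separate groups would have to keep their weights synchronized. We ask how much the groups must tell each other, and what they pay in data if they say less.

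### 1.1 Contributions

**The sample cost of limited communication** Suppose $G$ groups answer $T$ queries each, in consecutive sessions, so that $k=GT$. Let $n^\star$ be the least sample size at which $W$ bits of communication suffice for $(\tau,1/10)$-accuracy on every finite domain. Section 1.2 gives the definitions.

**Theorem 1.1.** *Let $\tau\le1/20$.*

1. *If $W\ge k$, then $n^\star=\tilde\Theta\left(n_{\rm cur}+(kG/W)^{1/3}/\tau^2\right)$.*
2. *If $0\le W\le k/\sqrt G$, then $n^\star=\tilde\Theta\left(n_{\rm cur}+\sqrt G/\tau^2\right)$.*
3. *If $k/\sqrt G<W<k$, the upper bound in part 1 still holds, and it exceeds $n^\star$ by a factor of at most $\tilde O(G^{1/9})$.*

Part 1 covers every budget of at least one bit per query. We do not determine the exact rate in the range of part 3.

As an example, let each group ask one query, with $G=k=1/\tau^2$.

| Communication | Samples, up to polylogarithmic factors |
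|---|---|
| none | $k^{3/2}$ |
| $w$ bits per query on average, $1\le w\le k$ | $k^{4/3}/w^{1/3}$ |
| unlimited | $k$ |

Here, matching a single curator takes $\tilde\Omega(k)$ bits per query. That is about the cost of listing each query's values on the whole dataset.

**A protocol for separate groups** One group alone needs about $1/\tau^2+\sqrt T/\tau$ samples. We show that $G$ groups that never communicate need only about $\sqrt G$ times as many, provided they use a common split of the data. In particular, coordination saves at most polylogarithmic factors once $T\ge1/\tau^2$. When communication is allowed, a group shares its corrections only after it has made many of them.

**Analyst strategies** We give two strategies that use the "hard query" of the two-round strategy without ever asking it. They mix it into later tracing queries with small random coefficients. The resulting lower bounds lose no logarithmic factors. All queries of a session are chosen when the session begins, so no single group is adaptive.

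### 1.2 Preliminaries

The dataset is $\boldsymbol X\sim\mathcal D^n$. We write $\phi(\mathcal D)$ for a population mean and $\phi(S)$ for the average over a sample $S$. One analyst, who may know $\mathcal D$, chooses all queries and sees all answers. Group $i$ receives and answers the $T$ queries of session $i$.

The mechanism of each group has the dataset, a shared random tape, its own queries, and unlimited computation and memory. It learns about other groups' queries and answers only through a *blackboard*, which the analyst does not see. At each step, one group appends a possibly empty message. Whose turn it is depends only on the data, the tape, the blackboard and the number of queries so far. A group may still write after its session has ended.

The *transcript* records all messages and their times. A *$W$-bit protocol* has at most $2^W$ possible transcripts for each dataset and tape, so information carried by silence is counted. A protocol is *$(\tau,\beta)$-accurate* if, for every $\mathcal D$ and every analyst, with probability at least $1-\beta$ all answers are within $\tau$ of their population values.

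The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\ln(k/(\tau\beta))$. We defer the stability tools to Appendix A.

## 2 Confidence Intervals with Limited Communication

In this section, we describe a protocol with a parameter $R$ that trades samples against communication.

**Confidence Bounds for the Protocol** The groups split the data into blocks $S_0,\dots,S_L$ and a correction sample $Y$. For each level $\ell\ge1$, they learn signed weights on $Y$ whose weighted average predicts $\phi(S_\ell)-\phi(S_{\ell-1})$. The answer is a noisy version of $\phi(S_0)$ plus all these predictions. As in Thresholdout [Dwork et al., 2015a], a block other than $S_0$ loses stability only when a prediction is found to be wrong. The bound on such events shrinks by a factor of four at each level, so $S_L$ stays accurate.

A group posts its level-$\ell$ weights only after making more than $T/4^\ell$ unposted updates to them. It discards any unposted updates when its session ends. Posts are rare because each represents substantial progress. Discarded updates are few enough to preserve stability.

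**Theorem 2.1.** *Let $\tau,\beta\le1/2$, and let $T\le R\le\min\{k,1/\tau^2\}$, with $T$ and $R$ powers of four. Algorithm 1 is $(\tau,\beta)$-accurate with*
$$n=\tilde O\left(\frac{\sqrt{k/R}}{\tau^2}\right),\qquad W=\tilde O\left(\frac{\sqrt k\,R^{3/2}}{T}\right).$$
*If $R=T$, it uses no communication.*

See Appendix B for the pseudocode and a proof of Theorem 2.1.

**Corollary 2.2.** *For all $G,T,W$ and $\tau\le1/2$,*
$$n^\star=\tilde O\left(n_{\rm cur}+\min\left\{\sqrt G,\ (kG/W)^{1/3}\right\}/\tau^2\right).$$

*Proof.* Round $T$ up to a power of four. Let $R_{\max}$ be the largest power of four not exceeding $\min\{k,1/\tau^2\}$. The choice $R=R_{\max}$ gives $n=\tilde O(n_{\rm cur})$. If $T\ge R_{\max}$, cut each session into sessions of length $R_{\max}$ and make this choice, with no communication.

Otherwise take the largest power of four $R\in[T,R_{\max}]$ that fits the budget $W$. The value $R=T$ always fits, so $\sqrt{k/R}\le\sqrt G$. If $R<R_{\max}$, then $4R$ does not fit. Hence $R=\tilde\Omega((WT/\sqrt k)^{2/3})$, which gives $\sqrt{k/R}=\tilde O((kG/W)^{1/3})$. ∎

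**Comparison with Prior Work** Correcting a stable sample by learned weights, through a hierarchy with geometrically fewer corrections, is the approach of Gribelyuk et al. [2026]. Our protocol adapts it so that updates can be discarded. Each level learns a fixed difference of sample means, and all weights sit on one separate sample, whose size sets the cost of a post.

Without communication, the earlier options were noise addition or a separate part of the data for each group. For $G=T=1/\tau^2$, both use about $\tau^{-4}$ samples. Corollary 2.2 gives $\tilde O(\tau^{-3})$.

## 3 How Analyst Strategies Exploit Limited Communication

In this section, we prove lower bounds that exceed $n_{\rm cur}$. Earlier bounds of this size restrict the answers. Nissim et al. [2018] require empirical and population means to stay close, and Wang et al. [2016] study noise added to jointly Gaussian statistics. The space bounds of Dinur et al. [2023] limit what a mechanism stores about the distribution. We leave the answers and the access to data unrestricted.

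Both theorems below need only that *each answer separately* is within $\tau$ with probability at least $9/10$, for every $\mathcal D$ and analyst. Call such a protocol *marginally accurate*. As in earlier information-theoretic attacks, the domain is large: it is $[N]\times\{0,1\}^k$, with $N=\lceil100n/\tau^2\rceil$.

### 3.1 A multi-scale analyst strategy

The two-round strategy asks about random features and then sums them with weights determined by the answers. Our first strategy forms such a sum for dyadic blocks of sessions at every scale. It adds the sum to the queries of the next block, with random coefficients of size $\rho$. It also reduces the fresh noise so that the covariance of the queries is unchanged.

Accurate answers must be insensitive to these coefficients. This makes the influence of the data on adjacent blocks nearly orthogonal, up to two errors. The first, of order $\sqrt k/\rho$, arises because the coefficients vary over a short interval. The second, of order $\rho^2T(W+k)$, measures what the messages and the signs of the answers reveal about the hidden sums. Accuracy forces the two errors to add up to $\Omega(k/(n\tau^2))$. Balancing them gives a cube root.

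**Theorem 3.1.** *For $\tau\le1/20$, every marginally accurate $W$-bit protocol on this domain has*
$$n=\Omega\left(\frac1{\tau^2}\left(\frac{kG}{W+k}\right)^{1/3}\right).$$

See Appendix C.2 for the pseudocode and a proof of Theorem 3.1. Its first step is a Gaussian form of the fingerprinting lemma [Steinke and Ullman, 2015, Dwork et al., 2015c]. Its bound on what messages reveal follows the Fisher-information method of Barnes et al. [2020]; see also Braverman et al. [2016] and Hadar et al. [2019]. The new ingredient is an identity between adjacent blocks in which all terms that grow with $n$ cancel.

### 3.2 A rotating analyst strategy

The previous proof treats the $k$ signs of the answers as if they were on the blackboard. This is wasteful when $W$ is small. Our second strategy keeps a single vector, hides it in a random combination of a session's queries, and then rotates that combination slightly toward the answers. Feeding scores back into queries is also used in attacks on sketches [Cohen et al., 2024].

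Rotations preserve volume, so the law of the vector can move away from a Gaussian only slowly, unless the groups communicate. Accurate answers nevertheless force its mean on the sample to grow.

**Theorem 3.2.** *For $\tau\le1/20$, every marginally accurate $W$-bit protocol on this domain has*
$$n=\Omega\left(\frac1{\tau^2}\cdot\frac{k}{W+k/\sqrt G}\right).$$

See Appendix C.3 for the pseudocode and a proof of Theorem 3.2.

*Proof of Theorem 1.1.* Corollary 2.2 gives the upper bounds. A single curator can simulate any protocol. Hence $n^\star=\tilde\Omega(n_{\rm cur})$, by the $\Omega(1/\tau^2)$ bound for one query and the $\tilde\Omega(\sqrt k/\tau)$ bound of Steinke and Ullman [2015] (stated in this form by Gribelyuk et al. [2026]). Theorems 3.1 and 3.2 now give parts 1 and 2.

For part 3, put $w=W/k$. The upper bound has the term $(G/w)^{1/3}/\tau^2$, and the lower bounds have the term $\max\{G^{1/3},1/w\}/\tau^2$. Their ratio is $\min\{w^{-1/3},G^{1/3}w^{2/3}\}\le G^{1/9}$. ∎

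## A Omitted Definitions and Stability Lemmas

An algorithm $\mathcal M$ is $(\epsilon,\delta)$-*differentially private* (DP) if $\Pr[\mathcal M(\boldsymbol x)\in E]\le e^\epsilon\Pr[\mathcal M(\boldsymbol x')\in E]+\delta$ for all events $E$ and all datasets that differ in one point. Both lemmas here are versions of known results. We prove the forms that we use.

### A.1 Paying only for tests that fire

The first lemma is a form of target charging [Cohen and Lyu, 2023].

**Lemma A.1.** *Consider a bounded number of adaptively chosen tests, where test $t$ fires with probability $1/(1+e^{-h_t(\boldsymbol x)})$. Suppose that changing one data point changes $h_t$ by at most $\epsilon_t$, a number determined by the earlier outcomes. Suppose also that on every outcome sequence, both $\max_t\epsilon_t^2$ and $\sum_{t\text{ fires}}\epsilon_t^2$ are at most $V\le1/16$. Then for every $\Lambda\ge1$, the outcome sequence is $(8\Lambda\sqrt V,e^{-\Lambda})$-DP.*

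*Proof.* Fix neighboring datasets, and put $\lambda=1/(4\sqrt V)\ge1$. Condition on the outcomes before test $t$. Let $F$ indicate firing, let $p$ be its probability under $\boldsymbol x$, and let $h=h_t(\boldsymbol x)-h_t(\boldsymbol x')$. The likelihood ratio of this outcome is $\Gamma=e^{hF}(1+p(e^{-h}-1))$. With $y=\lambda(1-e^{-h})$ and $c=5\lambda^2\epsilon_t^2$,
$$\mathbb E[\Gamma^\lambda e^{-cF}]\le\exp\left(p\,(e^{\lambda h-c}-1-y)\right).$$
We have $|y|\le2\lambda|h|\le1/2$ and $y\ge\lambda(h-h^2)$. Thus $\ln(1+y)\ge y-y^2\ge\lambda h-c$, and the expectation is at most one.

Iterating over the tests, the total log-likelihood ratio $\mathcal L$ satisfies $\mathbb Ee^{\lambda\mathcal L}\le e^{5\lambda^2V}=e^{5/16}$. Markov's inequality gives $\Pr[\mathcal L>8\Lambda\sqrt V]\le e^{5/16-2\Lambda}\le e^{-\Lambda}$. ∎

### A.2 A multiplicative monitor argument

The second lemma follows Bassily et al. [2016] and Feldman and Steinke [2017].

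**Lemma A.2.** *Let an $(\epsilon,\delta)$-DP algorithm, with $\epsilon\le1/10$, map $S\sim\mathcal D^n$ to a function $f:\mathcal X\to[-1,1]$. For every integer $q\ge1$, with probability at least $1-1/q$,*
$$|f(S)-f(\mathcal D)|\le3\epsilon\,|f|(\mathcal D)+u,\qquad u=4q\delta+\frac{8\ln(2q+1)}{\epsilon n}.$$

*Proof.* Run $q$ independent copies, obtaining $(S_j,f_j)$. Give the candidate $(j,\pm f_j)$ the score $\pm(f_j(S_j)-f_j(\mathcal D))-3\epsilon|f_j|(\mathcal D)$, and add a null candidate with score zero. Select a candidate with probability proportional to $\exp(\epsilon n\cdot\text{score}/4)$. This exponential mechanism [McSherry and Talwar, 2007] is $\epsilon$-DP, and its expected score is within $4\ln(2q+1)/(\epsilon n)$ of the maximum. The whole procedure is $(2\epsilon,\delta)$-DP.

Let $g_j$ be the selected function if copy $j$ is selected, and zero otherwise. Take a point $x$ of $S_j$. Replacing it in the input by a fresh point makes the output independent of $x$. Applying privacy to the positive and negative parts of $g_j$ therefore gives
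$$\mathbb E[g_j(x)-g_j(\mathcal D)]\le(e^{2\epsilon}-1)\,\mathbb E|g_j|(\mathcal D)+2\delta.$$
Average over $x$ and sum over $j$. Since $e^{2\epsilon}-1\le3\epsilon$, the expected selected score is at most $2q\delta$.

The maximum score is thus nonnegative with mean at most $u/2$, so it exceeds $u$ with probability at most $1/2$. If one copy violates the claimed bound with probability $p$, then $(1-p)^q\ge1/2$. Hence $p\le1/q$. ∎

## B Omitted Proof of the Confidence Bound

Here we prove Theorem 2.1. For a sufficiently large absolute constant $C_0$, set
$$\Lambda=\left\lceil C_0\ln\frac{k}{\tau\beta}\right\rceil,\quad \eta=\frac1{\lceil\Lambda/\tau\rceil},\quad L=\log_4R,\quad B_\ell=\frac R{4^\ell},\quad \omega_\ell=\eta\sqrt{B_\ell}.$$
Split the data by index into blocks $S_0,\dots,S_L$ of size $n_0$ and a sample $Y=(y_1,\dots,y_M)$, where
$$n_0=\left\lceil1400\Lambda^2\sqrt{k/R}\,/\eta^2\right\rceil,\qquad M=\left\lceil2300\Lambda^2\sqrt{kR}\right\rceil.$$
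For $w\in\mathbb R^M$, write $\langle w,\phi\rangle=\frac1M\sum_xw(x)\phi(y_x)$ and $\|w\|^2=\frac1M\sum_xw(x)^2$. The call $\mathrm{Test}(z)$ fires with probability $1/(1+e^{-\Lambda z/\eta})$, using fresh randomness.

**Algorithm 1** The mechanism of one group

1. For each $\ell\in[L]$, load the last posted pair $(w_\ell,\mathrm{age}_\ell)$, or $(0,0)$ if there is none. Set $\mathrm{new}_\ell=0$.
2. On receiving a query, round its values down to multiples of $\eta$, and call the result $\phi$.
3. For $\ell=1,\dots,L$, repeat the following.
   - Let $d=\phi(S_\ell)-\phi(S_{\ell-1})-\langle w_\ell,\phi\rangle$.
   - If $\mathrm{Test}(d-3\eta)$ fires, set $s=1$. Otherwise, if $\mathrm{Test}(-d-3\eta)$ fires, set $s=-1$. Otherwise go to the next level.
   - Add $s\eta\phi(y_x)$ to each $w_\ell(x)$ and clip to $[-\omega_\ell,\omega_\ell]$. Increment $\mathrm{age}_\ell$ and $\mathrm{new}_\ell$.
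   - If $\mathrm{age}_\ell=B_\ell$, *fail*: answer $0$ for the rest of the session and post nothing more.
   - If $\mathrm{new}_\ell>T/4^\ell$, post $(\ell,w_\ell,\mathrm{age}_\ell)$ and set $\mathrm{new}_\ell=0$.
4. Let $\hat a=\phi(S_0)+\sum_\ell\langle w_\ell,\phi\rangle$. Run $\mathrm{Test}(a-\hat a)$ for $a=0,\eta,\dots,1$. Answer with the first $a$ that fires, or with $1$ if none does. Return to step 2.

*Proof of Theorem 2.1.* **Resources.** Since $R\le1/\tau^2$, we have $\sqrt{kR}\le\sqrt{k/R}/\tau^2$. This gives the bound on $n=(L+1)n_0+M$.

Each post at level $\ell$ raises the posted age by more than $T/4^\ell$, and that age stays below $R/4^\ell$. So each level has fewer than $R/T$ posts, and none if $R=T$. Weights are multiples of $\eta^2$ in $[-1,1]$, so a post and its time take $O(M\Lambda)$ bits. This gives the bound on $W$.

**Stability.** Stop the whole interaction at the first failure, if there is one. It suffices to show that, with probability $1-\beta$, the stopped interaction has no failure and no inaccurate answer.

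Fix the analyst's coins. The test outcomes then determine the queries and all control flow. Each weight $w_\ell(x)$ is a function of these outcomes and of $y_x$ alone.

At level $\ell$, each session discards at most $T/4^\ell$ updates, and at most $B_\ell$ updates are never discarded. So at most $2k/4^\ell$ tests fire at this level. At most $k$ tests fire in step 4.

Block $S_\ell$ enters only the tests of levels $\ell$ and $\ell+1$, counting step 4 as level zero. At most $3k/4^\ell$ of these fire, and each has $\epsilon_t\le\Lambda/(\eta n_0)$. Fix the rest of the data. By Lemma A.1, the outcomes are $(\varepsilon_\ell,e^{-\Lambda})$-DP in $S_\ell$, where
$$\frac{8\Lambda^2\sqrt{3k}}{2^\ell\eta n_0}\le\varepsilon_\ell:=\frac{\omega_\ell}{100}\in\left[\frac\eta{100},\frac1{100}\right].$$
Changing a point of $Y$ changes the argument of any test by at most $2\sum_{\ell\ge1}\omega_\ell/M\le2\eta\sqrt R/M$. At most $2k$ tests fire in all. So the outcomes are $(1/100,e^{-\Lambda})$-DP in $Y$.

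**A good event.** There are at most $7k/\eta$ tests. With probability $1-\beta/2$, every test that fires has argument at least $-\eta$, and every other test has argument at most $\eta$.

Suppose level $\ell$ fails. Its posted updates, followed by the current group's unposted updates, form one sequence $(s_u,\phi_u)_{u\le B_\ell}$ that starts from zero weights. Define $f_\ell=B_\ell^{-1}\sum_us_u\phi_u$ in this case, and $f_\ell=0$ otherwise. This function is determined by the test outcomes.

Apply Lemma A.2, with $q=\lceil8k/\beta\rceil$, to:

- each rounded query on $S_L$, taking queries that are never reached to be zero;
- each $f_\ell$ on $S_\ell$ and on $S_{\ell-1}$;
- each $|f_\ell|$ on $Y$.

There are at most $4k$ applications, so all hold with probability $1-\beta/2$. For large $C_0$, we have $4qe^{-\Lambda}\le\eta/100$ and $8\ln(2q+1)\le\Lambda$. The additive term is then at most $\eta/10$ on each block, and at most $1/(10\sqrt R)$ on $Y$.

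It follows that $|\phi(S_L)-\phi(\mathcal D)|\le\eta$ for every rounded query, and that $|f_\ell|(\mathcal D)\le2|f_\ell|(Y)+1/\sqrt R$. Since $\omega_\ell\le\eta\sqrt R$, we also get
$$f_\ell(S_\ell)-f_\ell(S_{\ell-1})\le0.09\,\omega_\ell|f_\ell|(\mathcal D)+\eta/5<\omega_\ell|f_\ell|(Y)+\eta.\tag{1}$$

**No level fails.** Suppose level $\ell$ fails on the good event. Let $w^u$ be its weights before update $u$, and let $w^*(x)=\omega_\ell\operatorname{sign}f_\ell(y_x)$. As in projected gradient descent [Zinkevich, 2003],
$$\|w^{u+1}-w^*\|^2\le\|w^u-w^*\|^2-2\eta s_u\langle w^*-w^u,\phi_u\rangle+\eta^2.$$
Summing, and using $\|w^*\|^2\le\eta^2B_\ell$, gives $\sum_us_u\langle w^*-w^u,\phi_u\rangle\le\eta B_\ell$. Each update followed a test that fired, so
$$s_u\left(\phi_u(S_\ell)-\phi_u(S_{\ell-1})-\langle w^u,\phi_u\rangle\right)\ge2\eta.$$
Averaging over $u$ yields $f_\ell(S_\ell)-f_\ell(S_{\ell-1})\ge\langle w^*,f_\ell\rangle+\eta=\omega_\ell|f_\ell|(Y)+\eta$. This contradicts (1).

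**Accuracy.** Each level ends with $|d|\le4\eta$, so $|\hat a-\phi(S_L)|\le4L\eta$. Since $\phi(\mathcal D)\in[0,1]$, step 4 adds at most $2\eta$ to the error. Rounding and the error of $S_L$ add $\eta$ each. The total is at most $(4L+4)\eta\le\tau$. ∎

## C Omitted Proofs of the Lower Bounds

In this appendix, norms and inner products are Euclidean, $\mathbf 1$ is the all-ones vector, and $\nu=1000\tau$.

### C.1 From Gaussian matrices to queries

At the start of session $i$, both strategies draw a fresh $\theta_i\sim\mathcal N(0,\nu^2I_T)$ and form a matrix $U_i\in\mathbb R^{T\times N}$. Query $(i,t)$ takes the value $\mathbb 1[U_i(t,x)>0]$ on the $x$th point of the population. The analyst records $s_i(t)=1$ if the answer is at least $1/2$, and $s_i(t)=-1$ otherwise. Both strategies have the following property.

**(P)** The strategy's randomness consists of global variables, including all $\theta_i$, and $N$ i.i.d. column variables independent of them. Column $x$ of $U_i$ is a fixed function of the global variables, the earlier signs, and column variable $x$. For any fixed values of the global variables and signs, $U_i(t,x)\sim\mathcal N(\theta_i(t),\sigma^2)$, for a constant $\sigma^2\in[1,2]$.

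We hide values outside the sample with one-time pads, following Hardt and Ullman [2014]. Draw independent uniform keys $\kappa_x\in\{0,1\}^k$, and let $\mathcal D$ be uniform on the points $(x,\kappa_x)$. Query $(i,t)$ is
$$\phi(x,y)=y(i,t)\oplus c_{i,t}(x),\qquad c_{i,t}(x)=\kappa_x(i,t)\oplus\mathbb 1[U_i(t,x)>0].$$

In the *reduced game*, the strategy is run with only $m$ columns. Group $i$ receives $U_i\in\mathbb R^{T\times m}$ in session $i$, takes part in a deterministic $W$-bit protocol, and outputs $s_i$ by the end of that session.

**Lemma C.1.** *Let $\tau\le1/20$, and let the strategy satisfy (P). If there is a marginally accurate $W$-bit protocol with $n$ samples, then for some $m\le n$ there is a protocol for the reduced game with*
$$\sum_i\mathbb E\langle s_i,\theta_i\rangle\ge k\nu/10.\tag{2}$$

*Proof.* For $x$ outside the sample, each key bit is used once and is otherwise unseen. The bits $c_{i,t}(x)$ for such $x$ are therefore uniform and independent of the strategy's randomness, and we may draw them in advance. Fixing them, the dataset and the tape gives a protocol for the reduced game on the distinct sampled columns. It suffices to prove (2) on average over what we fixed.

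Condition further on the global variables and the sampled column variables. This determines all signs and leaves the other columns independent. Consider one query, with parameter $\theta$ and sign $s$. Let $p=\Phi(\theta/\sigma)$, where $\Phi$ is the normal distribution function. By (P),
$$\mathbb E(\phi(\mathcal D)-p)^2\le(n/N)^2+1/(4N)\le\tau^2/90.$$
Overall, then, the answer is within $2\tau$ of $p$ except with probability $1/10+1/90=1/9$. If $|\theta|>10\tau$, then $|p-1/2|>2\tau$, and such an answer gives $s=\operatorname{sign}\theta$. By Cauchy–Schwarz,
$$\mathbb E[s\theta]\ge\nu\sqrt{2/\pi}-20\tau-2\nu/3\ge\nu/10.\qquad∎$$

### C.2 Proof of Theorem 3.1

By ignoring fewer than half of the groups, we may assume $G=2^J$. Put $K=W+k$. We may also assume $K\le kG$, since otherwise the $\Omega(1/\tau^2)$ bound for one query suffices.

At each level $j\in\{0,\dots,J-1\}$, divide the sessions into consecutive blocks of $2^j$. Group these blocks into disjoint consecutive pairs $(P,Q)$, with $P$ first. Set
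$$h_j=2^jT,\qquad c_j=2^{-1-(J-j)/4},\qquad\rho=\frac14\left(\frac{\sqrt k}{TK}\right)^{1/3}.$$

**Algorithm 2** Session $i$ of the multi-scale strategy

1. Draw $\theta_i$, and a standard Gaussian matrix $F_{i,j}\in\mathbb R^{T\times N}$ for each level $j$.
2. For each $j$, if $i\in Q$ for a level-$j$ pair $(P,Q)$, set $b_{i,j}=h_j^{-1/2}\sum_{p\in P}F_{p,j}^\top s_p$ and draw $r_{i,j}$ uniformly from $[-\rho,\rho]^T$. Otherwise set both to zero.
3. Set
$$M_i=\theta_i\mathbf 1^\top+\sum_jc_jF_{i,j}+\sum_jr_{i,j}b_{i,j}^\top,\qquad\Sigma_i=I_T-\sum_jr_{i,j}r_{i,j}^\top.$$
4. Use $U_i=M_i+\Sigma_i^{1/2}E_i$, where $E_i$ is a fresh standard Gaussian matrix.

Since $K\ge k$, we have $JT\rho^2\le JG^{-1/3}/16\le1/2$. Hence $\Sigma_i\succeq I_T/2$. For fixed signs, the nonzero $b_{i,j}$ of session $i$ are independent standard Gaussian vectors. So (P) holds, with global variables $(\theta,r)$ and $\sigma^2=1+\sum_jc_j^2\le2$.

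We now work in the reduced game given by Lemma C.1. The signs and the transcript $\Pi$ are functions of $U=(U_1,\dots,U_G)$. The joint density of $(\theta,r,F,U)$ is the prior density of $(\theta,r,F)$ times $\prod_iq_i(U_i)$. Here $q_i$ is the Gaussian density with mean $M_i$ and independent columns of covariance $\Sigma_i$. Define the scores
$$\Xi_i=\Sigma_i^{-1}(U_i-M_i)=\nabla_{M_i}\ln q_i,\qquad Z_i=\Xi_i^\top s_i\in\mathbb R^m.$$
A set in a subscript denotes a sum, as in $Z_P=\sum_{i\in P}Z_i$. All variables have finite moments. Each integration by parts below is of an affine function against a Gaussian density.

**Step 1: accuracy forces a large score.** Fix $U$, and hence all signs, and integrate by parts in $\theta_i$. The gradient of the log joint density is $\Xi_i\mathbf 1-\theta_i/\nu^2$. Therefore $\mathbb E\langle Z_i,\mathbf 1\rangle=\mathbb E\langle s_i,\theta_i\rangle/\nu^2$. By (2),
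$$\mathbb E\langle Z_{[G]},\mathbf 1\rangle\ge k/(10\nu).\tag{3}$$

**Step 2: conditioning on the blackboard.** Let $\mathcal F$ be generated by $(\theta,r,F,\Pi,s)$. A bar denotes conditional expectation given $\mathcal F$.

The inputs $U$ that produce a given $(\Pi,s)$ form a product set $A_1\times\dots\times A_G$, because each group's messages and signs depend only on its own input and the blackboard. Moreover, $M_i$ and $\Sigma_i$ are $\mathcal F$-measurable. Given $\mathcal F$, the $U_i$ are thus *independent*, and $U_i$ has law $q_i$ conditioned on $A_i$.

Let $\pi_i=q_i(A_i)$. The product $\prod_i\pi_i$ is the probability of $(\Pi,s)$ given $(\theta,r,F)$. There are at most $2^K$ such pairs, so $\sum_i\mathbb E\ln(1/\pi_i)\le K$.

A standard Gaussian vector, conditioned on an event of probability $\pi$, has a mean of squared norm at most $2\ln(1/\pi)$. Under $q_i$, the vector $\Xi_i^\top y$ has law $\mathcal N(0,(y^\top\Sigma_i^{-1}y)I_m)$, and $y^\top\Sigma_i^{-1}y\le2\|y\|^2$. Fix a level $j$, and put $H_i=\Xi_i^\top r_{i,j}$ and $d_i=4T\,\mathbb E\ln(1/\pi_i)$. Taking $y=s_i$ and $y=r_{i,j}$ gives
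$$\mathbb E\|\bar Z_i\|^2\le d_i,\qquad\mathbb E\|\bar H_i\|^2\le\rho^2d_i,\qquad d_{[G]}\le4TK.\tag{4}$$
Each $H_i$ has mean zero given the earlier sessions. For $i\ne i'$, conditional independence then gives $\mathbb E\langle\bar H_i,\bar H_{i'}\rangle=\mathbb E\langle H_i,H_{i'}\rangle=0$. Consequently, for every block $Q$,
$$\mathbb E\|\bar H_Q\|^2\le\rho^2d_Q.\tag{5}$$

**Step 3: adjacent blocks are nearly orthogonal.** Fix a level-$j$ pair $(P,Q)$. For $i\in Q$, write $b$ for the common value of $b_{i,j}$, and write $r_i=r_{i,j}$.

First vary $r_i$ in a direction $y$. The derivatives of $M_i$ and $\Sigma_i$ are $yb^\top$ and $-(yr_i^\top+r_iy^\top)$. So the derivative of $\ln q_i$ is
$$\langle\Xi_i^\top y,\ b-H_i\rangle+m\,y^\top\Sigma_i^{-1}r_i.$$
Given the earlier sessions and the parameters of session $i$, the mean of $s_i(t)$ lies in $[-1,1]$. Its derivative in $r_i(t)$, averaged over $[-\rho,\rho]$, is therefore at most $1/\rho$. Summing over $t$ gives
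$$\mathbb E\left[\langle Z_i,b-H_i\rangle+m\,s_i^\top\Sigma_i^{-1}r_i\right]\le T/\rho.\tag{6}$$

Next fix $(U,\theta,r)$. For $z\in\mathbb R^m$, replace $F_{p,j}$ by $F_{p,j}+s_pz^\top/\sqrt{h_j}$ for every $p\in P$. This adds $z$ to $b$. It adds $c_js_pz^\top/\sqrt{h_j}$ to $M_p$ for $p\in P$, adds $r_iz^\top$ to $M_i$ for $i\in Q$, and changes no other mean. At $z=0$, the gradient of the log joint density is
$$-b+\frac{c_j}{\sqrt{h_j}}Z_P+H_Q,$$
where $-b$ comes from the prior on $F$. The divergence of $Z_Q$ with respect to $z$ is $-m\sum_{i\in Q}s_i^\top\Sigma_i^{-1}r_i$. Integrating by parts against $Z_Q$ yields
$$\frac{c_j}{\sqrt{h_j}}\mathbb E\langle Z_P,Z_Q\rangle=\sum_{i\in Q}\mathbb E\left[\langle Z_i,b-H_i\rangle+m\,s_i^\top\Sigma_i^{-1}r_i\right]-\sum_{\substack{i,i'\in Q\\i\ne i'}}\mathbb E\langle H_i,Z_{i'}\rangle.\tag{7}$$

By (6), the first sum is at most $h_j/\rho$. The other inner products in (7) involve distinct sessions, so we may put bars on both factors. The last sum then equals $\mathbb E\langle\bar H_Q,\bar Z_Q\rangle-\sum_{i\in Q}\mathbb E\langle\bar H_i,\bar Z_i\rangle$. By (4), (5) and Cauchy–Schwarz,
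$$\mathbb E\langle\bar Z_P,\bar Z_Q\rangle\le\frac{\sqrt{h_j}}{c_j}\left(\frac{h_j}\rho+\rho\sqrt{d_Q\,\mathbb E\|\bar Z_Q\|^2}+\rho\,d_Q\right).\tag{8}$$

**Step 4: summing over levels.** For $0\le j\le J$, let $V_j$ be the sum of $\mathbb E\|\bar Z_B\|^2$ over the dyadic blocks $B$ of $2^j$ sessions. Let $V=\max\{4TK,V_0,\dots,V_J\}$. By (4), $V_0\le4TK$. Summing (8) over the pairs of level $j$, with Cauchy–Schwarz, gives
$$V_{j+1}-V_j\le\frac{2\sqrt{h_j}}{c_j}\left(\frac k{2\rho}+4\rho\sqrt{TKV}\right).$$
Since $\sum_j\sqrt{h_j}/c_j\le11\sqrt k$, we obtain $V\le4TK+11k^{3/2}/\rho+88\rho\sqrt{kTKV}$. Solving for $V$, and using $TK\le k^2$ and our choice of $\rho$,
$$V=O\left(TK+k^{3/2}/\rho+\rho^2kTK\right)=O\left(k^{4/3}(TK)^{1/3}\right).$$
On the other hand, (3) gives $V\ge V_J\ge k^2/(100\nu^2m)$. Therefore
$$n\ge m=\Omega\left(\frac{k^{2/3}}{\tau^2(TK)^{1/3}}\right)=\Omega\left(\frac1{\tau^2}\left(\frac{kG}{W+k}\right)^{1/3}\right).\qquad∎$$

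### C.3 Proof of Theorem 3.2

Let $e_0,\dots,e_T$ be the standard basis of $\mathbb R^{T+1}$. Set $\Delta=1/\sqrt G$ and $\mu=10\sqrt T$. The analyst starts with a standard Gaussian vector $b_0\in\mathbb R^N$.

**Algorithm 3** Session $i$ of the rotating strategy

1. Draw $\theta_i$, a vector $v\sim\mathcal N(\mu e_0,I_{T+1})$, and a standard Gaussian matrix $E\in\mathbb R^{(T+1)\times N}$. Put $u=v/\|v\|$.
2. Set $\Gamma=ub_{i-1}^\top+(I-uu^\top)E$. Let $U_i$ be $\theta_i\mathbf 1^\top$ plus rows $1,\dots,T$ of $\Gamma$.
3. After the session, put $\hat s=(0,s_i)/\sqrt T$. Rotate by the angle $\Delta$ in the plane of $e_0$ and $\hat s$, turning $e_0$ toward $\hat s$. Let $v'$ and $u'$ be the images of $v$ and $u$.
4. Set $b_i=\Gamma^\top u'$.

Fix the signs and the global variables $(\theta,v)$ of every session. By induction, every $\Gamma$ and every $b_i$ is then standard Gaussian. So (P) holds with $\sigma=1$. We again work in the reduced game.

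**Step 1: the vector stays close to Gaussian.** Let $\gamma$ be the standard Gaussian law on $\mathbb R^m$. Let $\Pi_i$ be the transcript through session $i$, and put
$$D_i=\mathbb E\,\mathrm{KL}\left(\mathrm{law}(b_i\mid\Pi_i)\,\|\,\gamma\right),\qquad D_0=0.$$
Let $\mathcal Q$ be the law under which $\Gamma,v,\theta_i$ are independent, $\Gamma$ is standard Gaussian, and $v,\theta_i$ have their laws from step 1 of the algorithm.

The random map from $b_{i-1}$ to $(\Gamma,v,\theta_i)$ uses fresh randomness and sends $\gamma$ to $\mathcal Q$. Given $\Pi_{i-1}$, the average divergence of this triple from $\mathcal Q$ is therefore at most $D_{i-1}$. Conditioning on $\Pi_i$ adds a conditional mutual information, which is at most the entropy $\mathrm H(\Pi_i\mid\Pi_{i-1})$.

For fixed $\Pi_i$, the signs $s_i$ are a function of $(\Gamma,\theta_i)$ alone. The map $(\Gamma,v,\theta_i)\mapsto(\Gamma,v',\theta_i)$ is thus a bijection that preserves Lebesgue measure. It changes the average divergence by
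$$\tfrac12\mathbb E\left[\|v'-\mu e_0\|^2-\|v-\mu e_0\|^2\right]=\mu\,\mathbb E[v_0-v_0']\le\mu\Delta\,\mathbb E\|v\|\le110\Delta T.$$
Finally, the map $(\Gamma,v,\theta_i)\mapsto\Gamma^\top v/\|v\|$ sends $\mathcal Q$ to $\gamma$. By data processing, $D_i\le D_{i-1}+\mathrm H(\Pi_i\mid\Pi_{i-1})+110\Delta T$. Summing over sessions gives
$$D_i\le D:=W+110\,k/\sqrt G.$$
Put $\alpha_i=\langle b_i,\mathbf 1\rangle$. Since $\mathbb E_\gamma\exp(\langle b,\mathbf 1\rangle^2/(4m))=\sqrt2$, the variational formula for divergence yields
$$\mathbb E\alpha_i^2\le4m(D+1).\tag{9}$$

**Step 2: accuracy forces a drift.** Let $\zeta=E\mathbf 1$ and $\xi=u_0\hat s-\langle u,\hat s\rangle e_0$. The vector $\xi$ is orthogonal to $u$. Both $\|u'-u-\xi\sin\Delta\|$ and $1-\langle u,u'\rangle$ are at most $\Delta^2/2$. Also,
$$\alpha_i=\langle u,u'\rangle\alpha_{i-1}+\langle u'-u,(I-uu^\top)\zeta\rangle.$$
It follows that
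$$\left|\alpha_i-\alpha_{i-1}-\langle\xi,\zeta\rangle\sin\Delta\right|\le\tfrac12\Delta^2\left(|\alpha_{i-1}|+\|\zeta\|\right).\tag{10}$$

Write $\xi=T^{-1/2}\sum_ts_i(t)w_t$, where $w_t=u_0e_t-u_te_0$ is orthogonal to $u$. Condition on $v$ and the earlier sessions. The centered variable $\langle w_t,\zeta\rangle-u_0\theta_i(t)/\nu^2$ is then jointly Gaussian with $U_i$. Its covariance with $U_i(t',x)$ is $u_0\mathbb 1[t=t']-u_0\mathbb 1[t=t']=0$. It is therefore independent of $U_i$, and hence of $s_i$. This proves
$$\mathbb E\langle\xi,\zeta\rangle=\frac{\mathbb E[u_0\langle s_i,\theta_i\rangle]}{\nu^2\sqrt T}.$$
The variable $u_0$ is independent of $\theta_i$, and
$$\mathbb E[1-u_0]=\tfrac12\mathbb E\|u-e_0\|^2\le2\,\mathbb E\|v-\mu e_0\|^2/\mu^2\le1/25.$$
Thus $\mathbb E[u_0\langle s_i,\theta_i\rangle]\ge\mathbb E\langle s_i,\theta_i\rangle-T\nu/25$. By (2), the sum of $\mathbb E\langle\xi,\zeta\rangle\sin\Delta$ over all sessions is at least
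$$\frac\Delta2\cdot\frac{k\nu(1/10-1/25)}{\nu^2\sqrt T}=\frac{0.03\sqrt k}\nu.$$

Now take expectations in (10) and sum over the sessions. We have $G\Delta^2=1$, $\mathbb E\alpha_0=0$, and $\mathbb E\|\zeta\|^2=m(T+1)\le mD$. With (9), this gives $0.03\sqrt k/\nu=O(\sqrt{mD})$. Therefore
$$n\ge m=\Omega\left(\frac1{\tau^2}\cdot\frac{k}{W+k/\sqrt G}\right).\qquad∎$$
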